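# A SHORT PROOF OF THE GENERALIZATION BOUNDS FOR COORDINATE KERNEL POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generalization error bounds of Guo, Li and Wu for coordinate kernel polynomial regression. Expanding the squared error reduces the problem to finitely many sample means, which McDiarmid's inequality and a union bound control. Symmetrization, contraction and Rademacher complexities are not needed. The resulting bounds are two-sided, hold for all regularization parameters at once, and have the constant $2$ in place of $40\sqrt e$. They also correct an exponent. The original statements follow whenever the sup-norm bound used to derive them is justified, and examples show that they can fail otherwise.

*2010 Mathematics Subject Classification.* Primary: 68Q32; Secondary: 68T05.

*Key words and phrases.* Coordinate kernel polynomial, multiple kernel learning, generalization, bounded differences.

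## 1. Introduction

A regression method that learns its kernel uses the data twice, first to choose a function space and then to choose a function in it. A guarantee on prediction has to account for both choices. This matters most in high dimensions, where the candidate kernels may far outnumber the observations.

Guo, Li and Wu [6] introduced such a method, coordinate kernel polynomial regression (CKPR), to model interactions of order up to $d$ among $p$ variables. Their main result [6, Theorems 4.1 and 4.2] bounds the excess of the prediction error over the training error, for $m$ observations, by a multiple of $\sqrt{\log(p^d+1)/m}$. The proof passes from the squared loss to a Rademacher complexity [2], and then to a Rademacher chaos, for which it quotes an estimate of Ying and Campbell [15]. More elementary estimates of that Rademacher complexity are known [3, 7, 9, 10, 11], but they shorten only the last part of the argument.

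The aim of this paper is to prove the bounds directly. The squared residual is a linear function of $(p^d+1)^2$ random vectors that do not depend on the learned kernel. Once the sample means of these vectors are close to their expectations, the rest is algebra. The only concentration result we quote is McDiarmid's inequality [12], which is also the first step in [6].

Section 2 recalls the estimators, and Section 3 compares our argument with earlier ones. The bounds are stated in Section 4. Section 5 shows why one exponent in [6] has to be corrected. The complete proof is in Appendix A.

## 2. Coordinate Kernel Polynomial Models for Regression

### 2.1. Coordinate kernel polynomial

Let $z_i=(\mathbf x_i,y_i)$, $i=1,\dots,m$, be independent copies of $z=(\mathbf x,y)$, where $\mathbf x\in X_1\times\dots\times X_p\subset\mathbb R^p$ and $|y|\le M$. Write
$$
\operatorname{er}(f)=\mathbb E\,(y-f(\mathbf x))^2,\qquad
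\operatorname{er}_m(f)=\frac1m\sum_{i=1}^m(y_i-f(\mathbf x_i))^2 .
$$
For each $\ell$, let $K_\ell$ be a continuous, symmetric, positive semi-definite kernel on $X_\ell$ with $K_\ell(t,t)\le\kappa$. We take $M,\kappa>0$. Given an integer $d\ge1$ and weights $\boldsymbol\omega=(w_1,\dots,w_p)\ge\mathbf 0$, put $|\boldsymbol\omega|=\sum_\ell w_\ell$ and
$$
K_{\boldsymbol\omega}(\mathbf x,\mathbf t)=\Big(\sum_{\ell=1}^p w_\ell K_\ell(x_\ell,t_\ell)\Big)^d .
$$

Number the tuples $(\ell_1,\dots,\ell_d)\in\{1,\dots,p\}^d$ by $a=1,\dots,N$, where $N=p^d$. To each tuple attach the kernel $R_a=\prod_j(K_{\ell_j}/\kappa)$ and the weight $\theta_a=\prod_j(\kappa w_{\ell_j})\ge0$. Multiplying out gives
$$
K_{\boldsymbol\omega}=\sum_{a=1}^N\theta_aR_a,\qquad
\sum_{a=1}^N\theta_a=(\kappa|\boldsymbol\omega|)^d,\qquad
R_a(\mathbf x,\mathbf x)\le1. \tag{1}
$$
The kernels $R_a$ are continuous and positive semi-definite, and they do not depend on $\boldsymbol\omega$.

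### 2.2. Regression and its refinement

Let $\mathcal H_{K_{\boldsymbol\omega}}$ be the reproducing kernel Hilbert space of $K_{\boldsymbol\omega}$, let $\mathbb K_{\boldsymbol\omega}$ be its Gram matrix on the sample, and let $\mathbf y=(y_1,\dots,y_m)^\top$. For $\tau>0$, the unique minimizer of $\operatorname{er}_m(f)+\tau\|f\|_{K_{\boldsymbol\omega}}^2$ is the ridge estimator
$$
f_{\boldsymbol\omega,\tau}=\sum_{i=1}^m c_iK_{\boldsymbol\omega}(\mathbf x_i,\cdot),\qquad
(\mathbb K_{\boldsymbol\omega}+m\tau\mathbb I_m)\,\mathbf c=\mathbf y. \tag{2}
$$

Both estimators of [6] have this form. The CKPR estimator $\hat f_{\lambda,\mu}$ and its weights $\boldsymbol\omega^*$ minimize
$$
\operatorname{er}_m(f)+\lambda\|f\|_{K_{\boldsymbol\omega}}^2+\mu|\boldsymbol\omega|
\qquad\text{over }\boldsymbol\omega\ge\mathbf 0,\ f\in\mathcal H_{K_{\boldsymbol\omega}}, \tag{3}
$$
so $\hat f_{\lambda,\mu}=f_{\boldsymbol\omega^*,\lambda}$. The refined estimator is $\hat f_{\tilde\lambda,\gamma}=f_{\tilde{\boldsymbol\omega},\gamma}$, where $\tilde{\boldsymbol\omega}\ge\mathbf 0$ is learned from the data with a parameter $\tilde\lambda$, subject to $|\tilde{\boldsymbol\omega}|=1$. How $\tilde{\boldsymbol\omega}$ is learned will play no role.

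## 3. Connections with Existing Proofs

The proof in [6] has four probabilistic steps:

1. McDiarmid's inequality compares the supremum of $\operatorname{er}-\operatorname{er}_m$ over a function class with its expectation.
2. Symmetrization introduces random signs.
3. The contraction inequality removes the loss function.
4. The remaining Rademacher complexity is bounded by the chaos estimate of [15].

The fourth step has several alternatives. Cortes, Mohri and Rostamizadeh [3] estimate high moments, and Kakade, Shalev-Shwartz and Tewari [9] use strong convexity. The shortest versions we know are those of Maurer and Pontil [10] and of Hussain, Shawe-Taylor and Marchand [7]; see also [11]. They reduce to the base kernels and treat each by a second moment bound and bounded differences. They then estimate an expected maximum, by integrating tails or optimizing an exponential moment. Each of these alternatives still needs the first three steps to yield a generalization bound.

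We use the same reduction to base kernels, by Cauchy–Schwarz as in [3, 7], but apply the second moment bound and bounded differences to the data themselves. This removes the first three steps and the expected maximum. In their place we expand a square.

The ingredients have precedents. Writing the squared error as a quadratic form and bounding the deviation of each entry is the method of Juditsky and Nemirovski [8] and of Greenshtein and Ritov [5] for $\ell_1$-constrained linear prediction. Ravikumar, Lafferty, Liu and Wasserman [13] extended it to sparse additive models with the help of entropy bounds. Our proof is a version of this method with vector-valued entries. The entries are uncentered cross-covariance operators, whose centered versions Bach [1] used for multiple kernel learning. Concentration of such operators is a standard tool for a single kernel [4], and Lemma A.1 is the usual bound for a mean in feature space [14]. The ridge estimate (11) is also standard.

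What we add is the observation that these tools suffice for the bounds of [6], including the exact coefficient of the confidence term. Bounding entries separately loses a factor $2$ on the terms that involve the estimator, and the ridge estimate recovers it.

## 4. Generalization Error Bounds

Fix $0<\delta<1$ and set
$$
\varepsilon=2\sqrt{\frac{\ln(p^d+1)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
$$

**Theorem 4.1.** *With probability at least $1-\delta$, simultaneously for all $\boldsymbol\omega\ge\mathbf 0$ and $\tau>0$,*
$$
\big|\operatorname{er}(f_{\boldsymbol\omega,\tau})-\operatorname{er}_m(f_{\boldsymbol\omega,\tau})\big|
\le M^2\Big(1+\frac{(\kappa|\boldsymbol\omega|)^{d/2}}{\sqrt\tau}\Big)^2\varepsilon. \tag{4}
$$

**Theorem 4.2.** *With probability at least $1-\delta$, simultaneously for all $\lambda,\mu,\tilde\lambda,\gamma>0$,*
$$
\big|\operatorname{er}(\hat f_{\lambda,\mu})-\operatorname{er}_m(\hat f_{\lambda,\mu})\big|
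\le M^2\Big(1+\frac{(\kappa M^2/\mu)^{d/2}}{\sqrt\lambda}\Big)^2\varepsilon \tag{5}
$$
*and*
$$
\big|\operatorname{er}(\hat f_{\tilde\lambda,\gamma})-\operatorname{er}_m(\hat f_{\tilde\lambda,\gamma})\big|
\le M^2\Big(1+\frac{\kappa^{d/2}}{\sqrt\gamma}\Big)^2\varepsilon. \tag{6}
$$

For comparison, Theorems 4.1 and 4.2 of [6] assert that, for fixed parameters, $\operatorname{er}-\operatorname{er}_m$ is at most
$$
M^2\Big(1+\frac{(\kappa M^2/\mu)^{d}}{\sqrt\lambda}\Big)^2\varepsilon'
\qquad\text{and}\qquad
M^2\Big(1+\frac{\kappa^{d}}{\sqrt\gamma}\Big)^2\varepsilon', \tag{7}
$$
respectively, with probability $1-\delta$. Here
$$
\varepsilon'=40\sqrt{\frac{e\log(p^d+1)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}\ \ge\ \varepsilon .
$$
Thus (5) implies the first assertion whenever $\kappa M^2\ge\mu$, and (6) implies the second whenever $\kappa\ge1$. The linear and Gaussian coordinate kernels used in [6] both have $\kappa\ge1$.

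Without these conditions the assertions (7) are false in general, as Section 5 shows. The cause is inequality (15) of [6], which bounds $\|f\|_\infty$ by $(\kappa|\boldsymbol\omega|)^d\|f\|_{K_{\boldsymbol\omega}}$. The reproducing property gives the exponent $d/2$. The inequality is applied there with $|\boldsymbol\omega|\le M^2/\mu$ and with $|\boldsymbol\omega|=1$, so raising the exponent to $d$ is legitimate precisely under the two conditions above. Theorem 4.2 therefore contains the original bounds on the whole range where that step is justified, and gives the corrected bounds for all parameters.

## 5. Two Synthetic Examples

Take $p=d=M=1$ and $\delta=1/2$. Let $x$ be uniform on $\{1,\dots,m^3\}$, and let $y$ be an independent uniform sign. Then $\operatorname{er}(f)=1+\mathbb Ef(x)^2\ge1$ for every $f$. Use the continuous positive semi-definite kernel
$$
K_1(x,t)=\kappa\max\{0,1-|x-t|\}=\kappa\int_{\mathbb R}\mathbf 1_{[x,x+1]}\mathbf 1_{[t,t+1]} .
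$$
With probability at least $1-\binom m2m^{-3}\ge1-\frac1{2m}$, the sample points are distinct. On this event $\mathbb K_w=\kappa w\mathbb I_m$, and (2) gives
$$
\operatorname{er}_m(f_{w,\tau})=\Big(\frac{m\tau}{\kappa w+m\tau}\Big)^2. \tag{8}
$$

### 5.1. An example for CKPR

Let $\kappa=1$, $\lambda=m^{-4}$ and $\mu=m^2$. Minimizing (3) over $f$ leaves
$$
\frac{m\lambda}{w+m\lambda}+\mu w,
$$
whose minimum over $w\ge0$ is attained at $w+m\lambda=m^{-5/2}$. By (8), the training error is $1/m$. Hence $\operatorname{er}-\operatorname{er}_m\ge1-1/m$ with probability at least $1-\frac1{2m}$. The first bound in (7) equals $4\varepsilon'=O(m^{-1/2})$, so it fails for large $m$.

### 5.2. An example for the refined estimator

Let $\kappa=m^{-2}$ and $\gamma=m^{-4}$. The constraint forces $w=1$, and (8) gives the training error $(m+1)^{-2}$. The second bound in (7) again equals $4\varepsilon'$, and fails for large $m$ in the same way.

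## 6. Conclusion and Discussions

The generalization bounds for CKPR follow from the concentration of finitely many sample second moments. The event on which these concentrate involves neither the weights nor the regularization parameters. The bounds therefore cover parameters chosen by cross validation. Theorem 4.1 also covers weights that are only locally optimal, and Remark A.2 covers post-training component selection.

The simplification relies on the squared loss. For a general Lipschitz loss there is no such finite expansion, and the Rademacher arguments of Section 3 retain their wider scope.

## Appendix A. Proof of Theorem 4.1 and Theorem 4.2

We use McDiarmid's inequality [12] in the following form. If $Z$ is a measurable function of $m$ independent variables, and changing any one of them changes $Z$ by at most $D/m$, then
$$
\mathbb P\Big(Z>\mathbb EZ+D\sqrt{t/(2m)}\Big)\le e^{-t}\qquad\text{for all }t>0 .
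$$

**Lemma A.1.** *Let $\xi,\xi_1,\dots,\xi_m$ be independent and identically distributed, with values in a set of diameter at most $D$ in a separable Hilbert space. For each $t>0$, with probability at least $1-e^{-t}$,*
$$
Z:=\Big\|\mathbb E\xi-\frac1m\sum_{i=1}^m\xi_i\Big\|\le D\,\frac{1+\sqrt t}{\sqrt{2m}} .
$$

*Proof.* By independence,
$$
(\mathbb EZ)^2\le\mathbb EZ^2=\frac{\mathbb E\|\xi-\mathbb E\xi\|^2}{m}=\frac{\mathbb E\|\xi-\xi_1\|^2}{2m}\le\frac{D^2}{2m}.
$$
Changing one $\xi_i$ changes $Z$ by at most $D/m$, so McDiarmid's inequality gives the claim. □

*Proof of Theorem 4.1.* **The event.** Put $\phi_0(z)=y/M\in\mathbb R$, and $\phi_a(z)=R_a(\mathbf x,\cdot)\in\mathcal H_{R_a}$ for $1\le a\le N$. These are continuous maps into separable Hilbert spaces, and $\|\phi_a(z)\|\le1$ by (1). Recall that the Hilbert tensor product satisfies $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$. For $0\le a,b\le N$, let
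$$
\Delta_{ab}=\mathbb E\big[\phi_a(z)\otimes\phi_b(z)\big]-\frac1m\sum_{i=1}^m\phi_a(z_i)\otimes\phi_b(z_i).
$$
Each $\phi_a\otimes\phi_b$ takes values in a unit ball, and $\phi_0\otimes\phi_0=y^2/M^2$ takes values in $[0,1]$. Apply Lemma A.1 to each pair with $t=2\ln(N+1)+\ln(1/\delta)$. Since $\ln(N+1)\ge1/2$, we have $(1+\sqrt t)/\sqrt{2m}\le\varepsilon$. By a union bound over the $(N+1)^2$ pairs, with probability at least $1-\delta$,
$$
\|\Delta_{00}\|\le\varepsilon\qquad\text{and}\qquad\|\Delta_{ab}\|\le2\varepsilon\quad\text{for all }a,b. \tag{9}
$$
From now on, fix a sample that satisfies (9).

**Expanding the square.** Take any $\boldsymbol\omega$ and $\tau$, and let $f=f_{\boldsymbol\omega,\tau}$ and $\mathbf c$ be as in (2). Put $u_0=-M$ and
$$
v_a=\sum_{i=1}^mc_i\phi_a(z_i),\qquad u_a=\theta_av_a\quad(1\le a\le N),\qquad r=\sum_{a=1}^N\|u_a\| .
$$
By (1), $f(\mathbf x)-y=\sum_{a=0}^N\langle u_a,\phi_a(z)\rangle$. Squaring this identity and using (9), we obtain
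$$
|\operatorname{er}(f)-\operatorname{er}_m(f)|
=\Big|\sum_{a,b=0}^N\langle u_a\otimes u_b,\Delta_{ab}\rangle\Big|
\le(M^2+4Mr+2r^2)\,\varepsilon\le(M+2r)^2\varepsilon. \tag{10}
$$

**The size of $r$.** Equation (2) says that $m\tau c_i=y_i-f(\mathbf x_i)$. Since $s(y-s)\le y^2/4$ for all real $s$,
$$
\sum_{a=1}^N\theta_a\|v_a\|^2=\mathbf c^\top\mathbb K_{\boldsymbol\omega}\mathbf c
=\frac1{m\tau}\sum_{i=1}^mf(\mathbf x_i)\big(y_i-f(\mathbf x_i)\big)\le\frac{M^2}{4\tau}. \tag{11}
$$
By Cauchy–Schwarz and (1),
$$
2r\le2\Big(\sum_{a=1}^N\theta_a\Big)^{1/2}\Big(\sum_{a=1}^N\theta_a\|v_a\|^2\Big)^{1/2}
\le\frac{M(\kappa|\boldsymbol\omega|)^{d/2}}{\sqrt\tau}.
$$
Substituting this into (10) gives (4). □

*Proof of Theorem 4.2.* Comparing the minimum of (3) with its value at $f=0$, $\boldsymbol\omega=\mathbf 0$ shows that $\mu|\boldsymbol\omega^*|\le M^2$. Hence (4) at $(\boldsymbol\omega^*,\lambda)$ gives (5). Since $|\tilde{\boldsymbol\omega}|=1$, (4) at $(\tilde{\boldsymbol\omega},\gamma)$ gives (6). □

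**Remark A.2.** An additive or interactive component of $f$, in the sense of [6], is the sum of the terms $\langle u_a,\phi_a\rangle$ whose tuples use exactly a given set of coordinates. Discarding components replaces some $u_a$ with $a\ge1$ by zero. This preserves (10) and cannot increase $r$. So (4)–(6) hold, on the same event, after any data-dependent selection of components.
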